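# Isotonic Regression via Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract** A self-contained proof is given of Stout's bounds for weighted $L_1$ isotonic regression on $n$ points in $d$ dimensions, for fixed $d$ and unit-cost real arithmetic. For $d=2$ the times are $O(n\log n)$ for grids and $O(n\log^2 n)$ for arbitrary points. For $d\ge3$ they are $O(n^2\log n)$ and $O(n^2\log^d n)$. Both planar cases follow from one pooling rule and one inequality, without dynamic programming or augmented search trees. The same inequality handles rooted trees. Higher dimensions use a specialization of Orlin's scaling method that needs only graph search and is proved in full.

**Keywords** Isotonic regression · Median regression · Pool adjacent violators · Tree · Multidimensional

## 1 Introduction

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices, and write $u\prec v$ when $u\ne v$ and a path leads from $u$ to $v$. Each vertex has a real data value $y_v$ and a weight $w_v\ge0$. A function $\mathbf z$ is *isotonic* if $u\prec v$ implies $z_u\le z_v$. For $1\le p<\infty$, an *$L_p$ isotonic regression* is an isotonic function minimizing
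$$\sum_v \mathrm{err}(v,z_v),\qquad\text{where }\ \mathrm{err}(v,t)=w_v|y_v-t|^p .$$

When a response is assumed to increase with each of $d$ variables, the vertices are distinct points of $\mathbb R^d$, ordered coordinatewise [2]. They form a *grid* if they are a product of $d$ finite sets. We reprove the main result of Stout [14], his Theorem 4.1 on these orderings, together with his theorem on trees. Table 1 compares the proofs. Throughout, $d$ is fixed, and arithmetic operations and comparisons on reals take unit time.

**Table 1** Times for weighted $L_1$ isotonic regression, and what the proofs use

| Ordered set | Time | In [14] | Here |
|---|---|---|---|
| Tree | $O(n\log n)$ | dynamic program, traceback | pool with the parent |
| 2-dim arbitrary | $O(n\log^2n)$ | second dynamic program, tree with range addition and range minimum, traceback | pool to the left, using a dictionary |
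| 2-dim grid | $O(n\log n)$ | third dynamic program, traceback | the same rule, using a stack |
| $d\ge3$ grid | $O(n^2\log n)$ | cited from [1] | graph search and contraction |
| $d\ge3$ arbitrary | $O(n^2\log^dn)$ | a graph cited from [15], and the number of stages in [1] | the same, on a graph built below |

Several other approaches are known. Hochbaum and Queyranne [5] reduce regression with convex errors to a parametric minimum cut. The later algorithms in [7, 16] rest on interior-point or fast flow methods. Rote [12] gives a very short $L_1$ algorithm for linear orders, and Fernandes [4] proposes an extension of it to grids, without a proof of optimality. The grid algorithm of [14] follows the dynamic program of Spouge, Wan and Wilbur [13].

We keep from [14] the idea of repeatedly halving the possible regression values. Lemma 2.1, which justifies it, is a form of the threshold theorem of [5] and of the partitioning lemmas of [14]. The main simplification is the *anchor* inequality (2). It certifies a partition while the partition is being built, so no table of optimal errors is computed and no solution has to be traced back.

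The other ingredients also have antecedents. Pooling by the sign of a total goes back to Lerchs and Grossmann [8]. Taking the nearest partner on the left is the greedy rule for upright matching [6], whose weighted form is folklore. The method of Sect. 4.3 is Orlin's [9], specialized so that shortest paths become plain reachability. The graph in Sect. 4.4 comes from multidimensional divide and conquer [3], and the use of such a graph for regression is due to Stout [15].

Section 2 gives the two basic lemmas, Sect. 3 treats trees, and Sect. 4 proves the main theorem. These sections assume nothing beyond sorting, graph search and ordinary balanced search trees. Section 5 notes consequences for $L_p$, and Sect. 6 has closing remarks.

## 2 Partitioning and Pooling

Subsets $W\subseteq V$ carry the induced order. A set $U\subseteq W$ is an *upper set* of $W$ if $u\in U$, $v\in W$ and $u\prec v$ imply $v\in U$. Suppose each vertex has a real *pull* $b_v$, and put $b(S)=\sum_{v\in S}b_v$. A *split* of $W$ is a partition $(L,U)$, either part possibly empty, in which $U$ is an upper set and
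$$\begin{aligned}\sum_{v\in L}b_vg_v&\le0\quad\text{for every isotonic }\mathbf g\ge0\text{ on }L,\\ \sum_{v\in U}b_vg_v&\le0\quad\text{for every isotonic }\mathbf g\le0\text{ on }U.\end{aligned}\tag{1}$$
For a closed interval $I$, an *$I$-valued regression* has least error among the isotonic functions with values in $I$.

**Lemma 2.1** *Let $\alpha\le\beta$ lie in $I$. Suppose that, for each $v\in W$, $-b_v$ is a subgradient of $\mathrm{err}(v,\cdot)$ at both $\alpha$ and $\beta$. If $(L,U)$ is a split of $W$, then any $(I\cap(-\infty,\alpha])$-valued regression on $L$ and any $(I\cap[\beta,\infty))$-valued regression on $U$ together form an $I$-valued regression on $W$.*

*Proof* The combined function is isotonic because $U$ is an upper set. Given any isotonic $\mathbf z:W\to I$, let $\mathbf z'$ be $\min(\mathbf z,\alpha)$ on $L$ and $\max(\mathbf z,\beta)$ on $U$. The combined function is at least as good as $\mathbf z'$. Put $\mathbf g=\mathbf z-\mathbf z'$. Wherever $g_v\neq0$ we have $z'_v\in\{\alpha,\beta\}$, so
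$$\mathrm{err}(v,z_v)\ge\mathrm{err}(v,z'_v)-b_vg_v .$$
Now $\mathbf g$ is isotonic and nonnegative on $L$, and isotonic and nonpositive on $U$. By (1), $\mathbf z'$ is at least as good as $\mathbf z$ on each part. □

For $L_1$, let $t_1<\dots<t_q$ be the distinct data values. A *task* asks for a $[t_i,t_j]$-valued regression on a nonempty set $W$. The first task has $W=V$ and interval $[t_1,t_q]$, since truncating to this interval never increases the error. A task with $i=j$ is trivial. Otherwise let $h=\lfloor(i+j)/2\rfloor$, $\alpha=t_h$ and $\beta=t_{h+1}$. Put $b_v=w_v$ if $y_v\ge\beta$, and $b_v=-w_v$ if $y_v\le\alpha$. Given a split, Lemma 2.1 replaces the task by tasks on $L$ and $U$, with intervals $[t_i,t_h]$ and $[t_{h+1},t_j]$.

There are at most $\lceil\log_2 n\rceil$ stages, and the sets in each stage are disjoint. Each set inherits any initial listing order of $V$ at linear cost. Each is also *order-convex*: if $u\prec v\prec u'$ and $u,u'\in W$, then $v\in W$. Indeed, this property passes from $W$ to any upper set of $W$ and to its complement in $W$.

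It remains to find splits. Call $B$ a *block* with *anchor* $r\in B$ if
$$\sum_{v\in B}b_vg_v\le b(B)\,g_r\quad\text{for every isotonic }\mathbf g\text{ on }B.\tag{2}$$
A single vertex is a block. A block is stored as a linked list with its total pull, so two can be *pooled*, that is, united, in constant time. Anchors are needed only in the proofs.

**Lemma 2.2**

(i) *Let $A,B$ be disjoint blocks with respective anchors $r\prec s$. If $b(A)\ge0$ then $s$ anchors $A\cup B$. If $b(B)\le0$ then $r$ anchors $A\cup B$.*

(ii) *Let $W$ be partitioned into blocks, and let $U$ be the union of those with nonnegative pull. If $U$ is an upper set, then $(W\setminus U,U)$ is a split.*

*Proof* For (i), the sum over $A\cup B$ is at most $b(A)g_r+b(B)g_s$, and $g_r\le g_s$. For (ii), each block $B$ with anchor $r$ contributes at most $b(B)g_r\le0$ to its sum in (1). □

## 3 Trees

Trees are rooted, with edges directed towards the root.

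**Theorem 3.1** *A weighted $L_1$ isotonic regression on a tree with $n$ vertices can be found in $O(n\log n)$ time.*

*Proof* To split $W$, start with single vertices and visit children before parents. At $v$, if its block has nonnegative pull and its parent is in $W$, pool its block into the parent's. By Lemma 2.2(i) the parent remains an anchor.

At the end, a block of nonnegative pull contains the parent of each of its members, whenever that parent is in $W$. As $W$ is order-convex, these blocks form an upper set. Lemma 2.2(ii) thus gives a split in $O(|W|)$ time, and each stage takes $O(n)$ time. □

## 4 Multidimensional Orderings

**Theorem 4.1** (Stout [14]) *Given arbitrary real values and nonnegative weights on $n$ points of $\mathbb R^d$, ordered coordinatewise, an $L_1$ isotonic regression can be found in time*

(a) *$O(n\log n)$ for a grid with $d=2$,*

(b) *$O(n\log^2n)$ for arbitrary points with $d=2$,*

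(c) *$O(n^2\log n)$ for a grid with $d\ge3$,*

(d) *$O(n^2\log^dn)$ for arbitrary points with $d\ge3$.*

*The constants depend only on $d$.*

Part (b) is proved in Sect. 4.1, part (a) in Sect. 4.2, and parts (c) and (d) in Sects. 4.3 and 4.4.

### 4.1 2-Dimensional Points

To split $W$, give each column a *slot*, initially empty. Visit the points of $W$ by increasing row, and from left to right within a row. At a point $v$ apply the following rule.

> Put $v$ in the slot of its column, pooling it with any block there. While its block has negative pull, move the block to the nearest occupied slot on the left and pool it with the block there. If there is no such slot, discard the block.

*Between visits, each occupied slot holds a block of nonnegative pull with an anchor in that column.* Suppose this holds when $v$ is reached. The anchors in the column of $v$ and to its left all precede $v$ in $\prec$. Every block that $v$ absorbs has nonnegative pull, so by Lemma 2.2(i), $v$ anchors the moving set throughout. If the set stays in the column of $v$, then $v$ is the required anchor. If it stops further left, it arrived there with negative pull, so that slot's old anchor is still an anchor. If it is discarded, it is a block of negative pull.

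*The points never discarded form an upper set.* Regard discarded points as lying in an extra slot to the left of all others. Let $u\prec v$. When $v$ is first placed, $u$ has been visited and is not to the right of $v$, since points only move left. A move carries the whole content of a slot and passes no occupied slot, so $u$ is never to the right of $v$. Hence if $v$ is discarded, so is $u$.

By Lemma 2.2(ii), the discarded and the remaining points form a split.

Each visit fills at most one slot and each move empties one, so there are at most $|W|$ moves. With the occupied slots in a balanced search tree, the split takes $O(|W|\log n)$ time. Each stage therefore takes $O(n\log n)$ time, proving (b).

### 4.2 2-Dimensional Grids

On a grid a stack replaces the search tree. Suppose a slot to the left of the current point $v$ is occupied, with anchor $r$. The grid point in the row of $v$ and the column of $r$ is equal to $r$ or lies between $r$ and $v$. It therefore belongs to $W$, so this column has already been visited in the current row.

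Start each row with an empty stack. Push a column if its slot is occupied at the end of its visit, and pop it when its slot is emptied. Slots are emptied from right to left, so the destination of each move is on top of the stack. The slots themselves form one array, shared by all tasks and cleared in $O(|W|)$ time after use. A split now takes $O(|W|)$ time, proving (a).

### 4.3 Pooling in General Graphs

For $d\ge3$ we do not partition, and a flow decides what to pool.

A *pinned problem* is a directed multigraph in which each node is either *pinned* to a given value, or *free* with a pull $b_v$. Every free node has an edge from a pinned node and an edge to a pinned node. A function $\mathbf x$ is *feasible* if it takes the pinned values and $x_u\le x_v$ on every edge $(u,v)$. The aim is to maximize $\sum b_vx_v$, summed over the free nodes. The feasible set is compact, so an optimum exists if it is nonempty. Reversing all edges and negating all values and pulls gives an equivalent problem, a symmetry used twice below.

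**Proposition 4.2** *Given a feasible function, a pinned problem with $N$ nodes and edges in total and at most $k$ nonzero pulls, $1\le k\le N$, can be solved in $O(kN\log N)$ time.*

The algorithm maintains a feasible $\mathbf x$ and a nonnegative integer *flow* $f$ on the edges such that
$$f(u,v)>0\ \Longrightarrow\ x_u=x_v.\tag{3}$$
For a free node $v$, let $\mathrm{out}(v)$ be the flow leaving $v$ minus the flow entering it, and let $e_v=b_v-\mathrm{out}(v)$.

**Lemma 4.3** (Unit step) *In $O(N)$ time, $\mathrm{out}(v)$ can be raised or lowered by $1$ at any one free node $v$, preserving feasibility, (3), and $\mathrm{out}$ at the other free nodes.*

*Proof* By symmetry consider raising it. Temporarily add the reverse of every edge with positive flow. By (3), $\mathbf x$ respects these edges too. Let $S$ be the set reachable from $v$, and take a simple path from $v$ to a pinned node of least value $\theta$ in $S$.

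Replace $\mathbf x$ by $\max(\mathbf x,\theta)$ on $S$. No edge leaves $S$ and no pinned value changes, so $\mathbf x$ stays feasible and still respects the reversed edges. On the path $\mathbf x$ was at most $\theta$, so it now equals $\theta$. Add $1$ to the flow on the path's original edges, and subtract $1$ on those it uses in reverse. □

**Lemma 4.4** *If $f(u,v)>\sum_a|e_a|$, then every optimal $\mathbf x^*$ has $x^*_u=x^*_v$.*

*Proof* Suppose $x^*_u<x^*_v$, and let $\mathbf g=\mathbf x^*-\mathbf x$. By (3), $g_u<g_v$, and by symmetry we may assume $g_v>0$. The set $S=\{a:g_a\ge g_v\}$ contains $v$, but neither $u$ nor any pinned node.

An edge $(a,c)$ entering $S$ has $x^*_c-x^*_a>x_c-x_a\ge0$. So $\mathbf x^*$ can be lowered slightly on $S$, and optimality gives $b(S)\ge0$. An edge $(a,c)$ leaving $S$ has $x_c-x_a>x^*_c-x^*_a\ge0$, so it carries no flow. Hence $\sum_{a\in S}e_a\ge b(S)+f(u,v)\ge f(u,v)$, a contradiction. □

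*Proof of Proposition 4.2* If all pulls are zero, every feasible function is optimal. Otherwise start with $f=0$ and scale $\mathbf b$ so that $\max|b_v|=1$. Call a pull *large* if its absolute value exceeds $1/2$. Repeat the following round.

1. *Balance.* Apply unit steps until $|e_v|\le1/2$ at every free node.
2. *Pool.* Contract all edges with flow greater than $k$, and delete loops. A merged node is pinned if one of its parts was. Otherwise its pull is the sum of theirs.
3. *Scale.* If all pulls are zero, stop. If some pull is large, double $\mathbf b$ and $f$. Otherwise reset $f=0$ and scale $\mathbf b$ so that $\max|b_v|=1$.

Since flows are integers, after step 1 we have
$$\mathrm{out}(v)=0\quad\text{whenever }|b_v|<1/2.\tag{4}$$
In particular $e_v=0$ when $b_v=0$, so $\sum|e_v|\le k$. By Lemma 4.4, step 2 loses no optimal function. By (3), $\mathbf x$ is constant on each merged set, so it stays feasible. Scaling does not change the optimal functions. When the algorithm stops the objective is constant, so $\mathbf x$, with the contractions undone, is optimal.

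For the running time, regard a nonzero pull as the same from round to round until it is added to another nonzero pull or its node becomes pinned. Fewer than $2k$ pulls ever occur. After step 2, every pull satisfies
$$|b_v|\le|\mathrm{out}(v)|+|e_v|\le kN+k.$$
A large pull doubles in every round that it survives, so it is large in only $O(\log N)$ rounds. Thus there are $O(k\log N)$ pairs consisting of a round and a pull that is large at its start. Every round starts with a large pull, so this also bounds the number of rounds.

Finally we count unit steps. Initially, and after a reset, balancing takes one step per large pull. After a doubling, a node formed in step 2 from $j$ nonzero pulls has $|e_v|\le j$ and needs at most $j$ steps. Here an unmerged node has $j\le1$. If $j=1$ and the pull is not large, then $\mathrm{out}(v)=0$ by (4), and no step is needed. Nodes with $j\ge2$ need fewer than $2k$ steps over the whole run, since $j$ pulls end at each of them.

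Hence there are $O(k\log N)$ rounds and unit steps, each costing $O(N)$. □

### 4.4 Higher Dimensions

Regression on a DAG is a pinned problem. Make its vertices free, with pull $0$. For each data vertex $v$ add three nodes:

- a node pinned to $y_v$;
- a node $v^-$ of pull $w_v$, with edges to $v$ and to that pinned node;
- a node $v^+$ of pull $-w_v$, with edges from $v$ and from that pinned node.

For fixed $x_v$, the best contribution of $v^-$ and $v^+$ is
$$w_v\min(x_v,y_v)-w_v\max(x_v,y_v)=-w_v|y_v-x_v|.$$
Also add nodes pinned to $\min\mathbf y$ and $\max\mathbf y$, respectively below and above all free nodes. A feasible function takes $\max\mathbf y$ at each $v^+$ and $\min\mathbf y$ at the other free nodes. Proposition 4.2 applies with $k=2n$. For a grid, with edges between neighbouring points, $N=O(n)$. This proves (c).

For (d) it suffices to build a DAG of size $O(n\log^{d-1}n)$ that contains $V$ and induces the given order on it. Its extra vertices carry no data and impose no new constraint. An isotonic function on $V$ extends by giving each extra vertex the largest value among its predecessors in $V$, or the least value on $V$ if it has none.

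Replace each coordinate by its rank, breaking ties by the lexicographic order of the points. This preserves $\prec$ and removes ties. For one point, or in dimension $1$, use a path. Otherwise divide the points by their last coordinate into a lower half $P$ and an upper half $Q$. Recursively build disjoint graphs for $P$, for $Q$, and for a copy $\{v'\}$ of all the points with the last coordinate removed. Add edges $(u,u')$ for $u\in P$ and $(v',v)$ for $v\in Q$.

No path returns to any of the three graphs after leaving it, and none leads from $Q$ to $P$. By induction, a path leads from $u\in P$ to $v\in Q$ exactly when $u$ is below $v$ in the first $d-1$ coordinates, that is, when $u\prec v$. The size satisfies $N_1(n)=O(n)$ and
$$N_d(n)\le N_d(\lfloor n/2\rfloor)+N_d(\lceil n/2\rceil)+N_{d-1}(n)+n,$$
so $N_d(n)=O(n\log^{d-1}n)$. Sorting adds at most a logarithmic factor to the construction time. Proposition 4.2 now gives $O(n^2\log^dn)$, which proves (d) and finishes the proof of Theorem 4.1. □

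## 5 $L_p$ Isotonic Regression

Lemma 2.1 applies unchanged to $L_p$. Assume here that powers can be evaluated in unit time. An *$L_p$ mean* of a set is a constant of least error on it. Let $T$ be

- $n$ for trees and 2-dimensional grids,
- $n\log n$ for 2-dimensional points,
- $n^2\log n$ for grids and $n^2\log^dn$ for points when $d\ge3$,
- $nm$ for a connected DAG with $m\ge1$ edges.

**Theorem 5.1** *Let $1\le p<\infty$, $\delta>0$ and $K=\max\{2,(\max\mathbf y-\min\mathbf y)/\delta\}$. An isotonic function within $\delta$ of an $L_p$ isotonic regression at every vertex can be found in $O(T\log K)$ time. For $p>1$, an exact regression can be found in $O(nT)$ time plus fewer than $2n$ calls to a routine for exact $L_p$ means.*

*Proof* We first show that disjoint order-convex sets can all be split in $O(T)$ total time, whatever the pulls. Sections 3, 4.1 and 4.2 cover trees and $d=2$.

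In the other cases it suffices to find an upper set $U$ of $W$ whose indicator maximizes $\sum b_vx_v$ over isotonic $\mathbf x:W\to[0,1]$. Adding to that indicator a small positive multiple of either function in (1) keeps it feasible, so (1) holds.

For $d\ge3$, apply Proposition 4.2 with pinned values $0$ and $1$, starting from $0$ at all free nodes. Use the grid edges within $W$, or the graph of Sect. 4.4 for $W$. Unit steps introduce only pinned values, so the result is an indicator.

For a general DAG, any upper set of greatest pull will do, because each such $\mathbf x$ is an average of indicators of upper sets. In this case alone we cite two results. Finding such a set reduces to a minimum cut after adding two nodes and at most $|W|$ edges to the subgraph on $W$ [11]. A minimum cut in a network with $n$ nodes and $m$ edges can be found in $O(nm)$ time [10].

For the approximation, start from $[\min\mathbf y,\max\mathbf y]$ and apply Lemma 2.1 with $\alpha=\beta$ at the midpoint of each interval. After $\lceil\log_2K\rceil$ stages, output the left endpoints.

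For the exact regression on $W$, let $\alpha=\beta=t$ be its mean, so that $b(W)=0$. Suppose one part of the split is empty. Adding a constant to $\mathbf g$ in (1) then shows that $\sum b_vg_v\le0$ for every isotonic $\mathbf g$, and by convexity the constant $t$ is optimal. Otherwise solve $L$ and $U$ recursively, and truncate the results at $t$, from above on $L$ and from below on $U$. By the proof of Lemma 2.1 this increases neither error, so the lemma applies with $I=\mathbb R$. The recursion has fewer than $2n$ calls. □

## 6 Final Comments

The rule in Sect. 4.1 needs only insertion, deletion and predecessor search on column ranks. On a machine with word operations on $O(\log n)$ bits, a van Emde Boas tree [17] performs these on $\{1,\dots,n\}$ in $O(\log\log n)$ time each. In that model, with one such tree shared by all tasks, Theorem 4.1(b) improves to $O(n\log n\log\log n)$.

Sections 4.3 and 4.4 are longer than the corresponding passage of [14] because they prove what is there obtained by citing [1] and [15]. A reader who accepts those citations needs only Sects. 2, 4.1 and 4.2 for the whole of Theorem 4.1.
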